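# How Many Initializations Is a Deeper Model Worth? A Tight Depth Law for Multi-Step MAML

Claude

*Autonomous unpublished manuscript*

**Abstract**

TSA-MAML keeps $m$ initializations and uses a few gradient steps to decide which one a task receives. Zhou et al. compare it experimentally with MAML on a deeper model. We ask how deep a model with a single initialization must be for its own $q$ gradient steps to do this job. For linear layers, which leave the function class unchanged, the answer is $\Theta(m^{1/(2q)})$, up to an additive term of the order of the parameter dimension. The constants are absolute, and the lower bound holds at every width. The exponent stays the same when tasks form separated groups and constant error is allowed. Sec. A states these results and relates them to earlier work. Sec. B proves the exact law, Theorem 1. Sec. C proves its two counterparts for groups, Theorems 2 and 3.

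## A Multiple Initializations versus One Deeper Initialization

### A.1 Question and Setting

**Question.** TSA-MAML [1] adapts a common MAML [2] initialization to a task and then jumps to the nearest of $m$ stored initializations. Appendix A.4 of [1] tests whether a model three times as deep can replace this mechanism, and finds that it does not. The experiment leaves open whether depth can replace it at all, and at what rate.

Extra nonlinear layers change both the predictors a model can represent and the way it adapts. To isolate the second effect, we add only linear layers, as in [4].

**Setting.** A task supplies an empirical loss $\mathcal L:\mathbb R^d\to\mathbb R$, where $d\ge2$. All losses have locally Lipschitz gradients and may be nonconvex. A model of *depth* $D$ writes the parameter as
$$\theta=W_D\cdots W_1,\qquad W_j\in\mathbb R^{n_j\times n_{j-1}},\quad n_0=1,\quad n_D=d,$$
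with arbitrary hidden widths. For the predictor $\langle\theta,\cdot\rangle$, this is a fully connected deep linear network. Adaptation is plain gradient descent on all weights, with one step size $\alpha>0$:
$$W_j^{t+1}=W_j^t-\alpha\,(W_D^t\cdots W_{j+1}^t)^\top g_t\,(W_{j-1}^t\cdots W_1^t)^\top,\qquad g_t=\nabla\mathcal L(\theta^t).\tag{1}$$
Here $\theta^t=W_D^t\cdots W_1^t$. We write $\theta_i^t$ for the iterate on task $i$.

### A.2 Results on Finitely Many Tasks

**Theorem 1.** *Let $m\ge2$ and $q\ge1$.*

*(a) Suppose $D\ge12\lceil m^{1/(2q)}\rceil+2d+1$. The following holds for Lebesgue-almost every $(\gamma_1,\dots,\gamma_m)\in(\mathbb R^d)^m$. Take any $\theta^\circ,c_1,\dots,c_m\in\mathbb R^d$ and any losses with $\nabla\mathcal L_i(\theta^\circ)=\gamma_i$. For every sufficiently small $\alpha$, a single initialization of depth $D$ satisfies*
$$\theta^0=\theta^\circ\qquad\text{and}\qquad\theta_i^q=c_i\quad(i=1,\dots,m).$$

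*(b) Suppose $D<m^{1/(2q)}-d-1$, and fix any $m$ losses. The tuples $(\theta_1^q,\dots,\theta_m^q)$ reachable at depth $D$, over all widths, initializations and step sizes, form a Lebesgue null set.*

Thus the least depth $D^*$ at which the conclusion of (a) holds satisfies
$$m^{1/(2q)}-d-1\ \le\ D^*\ \le\ 12\lceil m^{1/(2q)}\rceil+2d+1 .$$
For $D$ large compared with $d$, one gradient step is worth $\Theta(D^2)$ initializations, and $q$ steps are worth $\Theta(D)^{2q}$. At the other extreme, depth $2d+25$ suffices with $\lceil\frac12\log_2m\rceil$ steps, while every fixed depth needs $\Omega(\log m)$ steps.

The mechanism is as follows. Each update of a layer has rank one, but it can record an arbitrarily long feature vector computed in the preceding step. With $n$ layers we record $n$ different multiples of that vector, so the number of features grows by a factor $n$ per step. This works in both the forward and the backward pass. A fixed matrix joining the two passes is then a table with $n^{2q}$ usable entries.

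### A.3 Results on Group-Structured Tasks

In practice one initialization serves many tasks, and exact landing is unnecessary. The next two theorems show that this does not change the exponent.

**Theorem 2.** *Let $\gamma_1,\dots,\gamma_m$ be unit vectors at pairwise distance at least $\Delta>0$, and let $\|c_i-\theta^\circ\|\le1$. Let $\varepsilon\in(0,\frac12)$ and $k=\lceil\frac\pi\Delta\ln\frac{8m}\varepsilon\rceil$. Consider any distribution of tasks $T$ with $L_s$-smooth losses and group indices $i(T)$ such that*
$$\|\nabla\mathcal L_T(\theta^\circ)-\gamma_{i(T)}\|\le\frac{\varepsilon}{4k}.$$
*There is a depth $D\le(m/\varepsilon)^{1/(2q)}\,\mathrm{poly}(q,d,k,1/\varepsilon)$ at which, for every sufficiently small $\alpha$, a single initialization with $\theta^0=\theta^\circ$ satisfies*
$$\mathbb P_T\big(\|\theta_T^q-c_{i(T)}\|\le\varepsilon\big)\ge1-\varepsilon .$$

**Theorem 3.** *Fix $m$ linear or quadratic losses whose gradients always lie in a common subspace of dimension $d_0\ge2$. There is an absolute constant $C$ such that, if*
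$$m\ge C\,q\ln(2D)\,(D+d_0+1)^{2q},$$
*then some unit vectors $c_1,\dots,c_m$ satisfy*
$$\frac1m\sum_{i=1}^m\|\theta_i^q-c_i\|^2\ge\frac14$$
*for all widths, initializations and step sizes at depth $D$.*

Dimension $d=O(\log m)$ admits $m$ unit vectors $\gamma_i$ at pairwise distance at least $1$. Both theorems apply to the losses $\langle\gamma_i,\theta\rangle$. For fixed $q$ and small fixed $\varepsilon$, they determine the required depth as $m^{1/(2q)}$ up to powers of $\log m$.

### A.4 Comparison with Earlier Work

**Expressive power.** The closest result is the universality theorem of Finn and Levine [3] for one gradient step. It uses nonlinear input and output networks and drops the higher-order terms of the update. It gives no matching bounds on depth. Our construction relies on those higher-order terms. Abbe et al. [7] simulate general learning algorithms by gradient descent on purpose-built nonlinear networks.

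For linear layers, Arora et al. [5] show that a balanced initialization acts as a preconditioner. Saunshi et al. [6] separate two layers from one in sample complexity. Arnold et al. [4] observe that added linear layers improve MAML and analyze a scalar two-layer model. We know of no earlier matching bounds that relate depth, adaptation steps and the number of initializations.

**Borrowed ideas.** Separate channels for forward and backward signals appear in [3]. Our circuits are algebraic branching programs [8] with trainable edges. Splitting a table into two square-root-sized halves is classical [9]. Expansions in products of the initial matrices and their transposes are used for random, infinitely wide networks in [10]. Sec. C uses hyperplane hashing [11] and sign-pattern counting [12, 13].

**Scope.** These results concern what an initialization can express. The constructed weights are badly scaled, arithmetic is exact, and we do not claim that meta-training finds them. The two bounds on $D^*$ are within a constant factor once $m^{1/(2q)}\ge2(d+1)$, which is far from the regime of the experiment in [1]. Theorem 2 reproduces the selection stage of TSA-MAML. Any further fine-tuning would be applied to the multiplied-out parameter $\theta^q$.

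## B Proof of The Results in Sec. A.2

### B.1 Auxiliary Lemmas

Unless a loss is specified, we regard $g_0,g_1,\dots$ in (1) as free *inputs*.

**Circuits.** A circuit is a weighted directed graph with one source, $d$ sinks and an ordered list of *blocks*. Each block has its own finite sets of *tails* and *heads*. There are two kinds of edges:

- Within a block, every tail is joined to every head by a *trainable* edge of initial weight $0$.
- A *frozen* edge runs from the source or a head to a sink or a tail of a later block. Its weight is $1$ unless stated otherwise.

The weight of a path is the product of its edge weights. The forward signal $f(x)\in\mathbb R$ is the total weight of the paths from the source to $x$. The backward signal $b(x)\in\mathbb R^d$ lists the total weights of the paths from $x$ to each sink. The output is $b(\text{source})$. On input $g_t$, each trainable edge is updated by
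$$w(s,h)\leftarrow w(s,h)-\eta\,f(s)\,\langle b(h),g_t\rangle .\tag{2}$$
This is a gradient step on $\langle\text{output},g_t\rangle$. The rate is $\eta=1$ unless stated otherwise. Circuits that share only the source and the sinks evolve independently.

**Ports.** A *forward port* is a fixed linear combination of the source and heads. A *backward port* is a fixed linear combination of sinks and tails. Its signal is the same combination of $f$ or $b$, respectively.

A port has *level* $\ell$ if its signal vanishes at all times $t<\ell$, for every input sequence. Its *value* is then its signal at time $\ell$ under the constant input $g_t\equiv g$. We use the same letter for a port and its value. An edge from or to a port stands for the edges from or to its vertices, weighted by its coefficients.

**Lemma 1.** *Consider a circuit with $N$ blocks and rate $\eta$, and let $D\ge2N+1$. For each $\alpha\le\eta$ there is an initialization of depth $D$ with the following properties. It depends continuously on the frozen weights, and $\theta^0$ is the initial output of the circuit. As $\alpha\to0$, each $\theta^t$ converges to the output at time $t$, uniformly for bounded inputs and frozen weights.*

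*Proof.* Give every hidden layer one coordinate per non-sink vertex. Define the following matrices.

- $V_{2k-1}$ is the identity plus the frozen edges entering the tails of block $k$. For $k=1$, keep only the source column.
- $V_{2k}$ is the identity plus the trainable edges of block $k$.
- $V_D$ holds the edges entering the sinks, and any remaining layers are identities.

Then $V_D\cdots V_1$ equals the output for all values of the trainable weights.

Put $\lambda=(\eta/\alpha)^{1/4}\ge1$. Let $\Lambda_{2k-1}$ be diagonal with entry $\lambda$ on the tails of block $k$. Let $\Lambda_{2k}$ be diagonal with entry $1/\lambda$ on its heads. All other diagonal entries of $\Lambda_0,\dots,\Lambda_D$ equal $1$. Set $W_j=\Lambda_jV_j\Lambda_{j-1}^{-1}$, which preserves the product.

In the variables $V$, iteration (1) is gradient descent in which entry $(x,y)$ of $V_j$ has rate $\alpha\Lambda_{j-1}(y)^2/\Lambda_j(x)^2$. This rate is $\alpha\lambda^4=\eta$ on the trainable edges. On every other entry it is at most $\alpha\lambda^2=\sqrt{\alpha\eta}$. The iterates are polynomials in the rates, the inputs and the initial entries of $V$, so they converge to those of (2). □

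**Lemma 2.** *Let a circuit $\Gamma$ have forward ports $p_a$ and a circuit $\Gamma'$ have backward ports $B_b$, all of level $q\ge1$. Suppose they have $N$ blocks in total and no source-to-sink edges. For a matrix $M$, put*
$$F_M(g)=\theta^\circ+\sum_{a,b}M_{ab}\,p_a(g)B_b(g).$$
*At every depth $D\ge2N+1$ there are initializations $W(M,\kappa,\alpha)$, continuous in $M$ and with $\theta^0=\theta^\circ$, such that adaptation to a loss $\mathcal L$ gives*
$$\lim_{\kappa\to0}\ \limsup_{\alpha\to0}\ \sup_{M,\mathcal L}\ \big\|\theta^q-F_M(\nabla\mathcal L(\theta^\circ))\big\|=0 .$$
*The supremum is over any bounded set of matrices and any family of losses whose gradients are bounded and equicontinuous at $\theta^\circ$.*

*Proof.* Place $\Gamma$ before $\Gamma'$. Multiply all edges entering the sinks by $\kappa$, and use rate $1/\kappa$. The weights evolve as before, while the output and all non-sink backward signals are multiplied by $\kappa$. The ports $B_b$ vanish at time $0$, so they involve no sinks and are also multiplied by $\kappa$.

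Now add source-to-sink edges with weights $\theta^\circ$, and an edge of weight $M_{ab}/\kappa$ from each $p_a$ to each $B_b$. Before time $q$, the latter edges carry no forward signal into $\Gamma'$ and no backward signal into $\Gamma$. They therefore do not affect the weights up to and including time $q$.

For bounded inputs, the output is thus $\theta^\circ+O(\kappa)$ before time $q$. At time $q$ it has the additional term $\sum M_{ab}p_aB_b$, with the port signals evaluated on $g_0,\dots,g_{q-1}$. Apply Lemma 1 and substitute $g_t=\nabla\mathcal L(\theta^t)$. By induction on $t<q$, we have $\theta^t\to\theta^\circ$ and $g_t\to\nabla\mathcal L(\theta^\circ)$ in the stated limit. Port signals are polynomials in the inputs, and the claim follows. □

**Lemma 3.** *Enlarge a circuit by adding tails and heads to old or new blocks. Also add frozen edges, each of which leaves a new head or enters a new tail. Let $\bar f_t,\bar b_t$ be the signals obtained when the old weights take their original time-$t$ values and the new trainable weights are $0$.*

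*Suppose $\bar f_t(s)\bar b_t(h)=0$ for every new trainable edge $(s,h)$, every $t<\ell$ and all inputs. Then the new weights vanish through time $\ell$, and the old weights follow their original trajectory through time $\ell+1$. At time $\ell+1$, the new weights are*
$$w(s,h)=-\bar f_\ell(s)\langle\bar b_\ell(h),g_\ell\rangle .$$
*In particular, new heads are forward ports and new tails are backward ports of level $\ell+1$.*

*Proof.* While the new trainable weights vanish, new heads have $f=0$ and new tails have $b=0$. No new edge then contributes to either signal at an old vertex. The claims follow from (2) by induction on time. □

**Lemma 4.** *Given a finite family of level-$\ell$ ports, the applicable rule below may be used repeatedly. Each use costs one block and produces ports of level $\ell+1$. It preserves the values of the given ports and of those already produced.*

*(C) From backward ports $B$, we obtain the forward ports $\langle B,g\rangle(1+p')$, for all $B$ at once.*

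*(R) From forward ports $p$ and one vector $v$, we obtain the backward ports $p\langle v,g\rangle(v+B')$, for all $p$ at once.*

*Here $p'$ or $B'$ is any one linear combination, possibly zero, of ports already produced.*

*Proof.* For (C), insert a block after the previously inserted ones and before the original circuit. It has one tail, fed by the source and by $p'$. It has one head $h_B$ feeding each $B$. Lemma 3 applies because $B$ has level $\ell$. Since $p'$ vanishes at time $\ell$, the edge into $h_B$ receives weight $-\langle B,g\rangle$. Hence $-h_B$ has the stated value. The ports produced earlier lie before the new block, so their forward signals are unaffected.

For (R), insert a block after the original circuit and before the previously inserted ones. It has one tail fed by each $p$. Its single head feeds $B'$ and also feeds the sinks with weights $v$. The same calculation applies to the backward signals at its tails. □

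Lemma 4 spends new blocks at each level. The next lemma reuses the same blocks, which makes the constants in Theorem 1 independent of $q$. We write $g^{(i)}$ for the coordinates of $g$.

**Lemma 5.** *Let $n\ge2$, let $v$ be a coordinate vector, and put $x=\langle v,g\rangle$. For each $\ell\ge0$ there is a set $E_\ell$ of $n^\ell$ integers, with minimum $\ell$, for which the following holds. On any finite set of points $g$, and to any accuracy, some circuit with $2n$ blocks has level-$\ell$ forward ports approximating all the monomials*
$$\{x^a:a\in E_\ell\}\quad(\ell\text{ even}),\qquad\{g^{(i)}x^{a-1}:a\in E_\ell,\ i\le d\}\quad(\ell\text{ odd}).$$

*Proof.* Order the blocks as $C_1,\dots,C_n,R_n,\dots,R_1$. Throughout, $C_1$ has a single tail $s_1$, fed only by the source. Likewise, $R_1$ has a single head, feeding only the sink $v$. Initially there are no other tails or heads.

We maintain a family of forward ports, supported on the source and the heads of the $C_k$. We also maintain a family of backward ports, supported on the sinks and the tails of the $R_k$. The *label* of a forward port $p$ is $xp$, and the label of a backward port $B$ is $\langle B,g\rangle$. The induction hypothesis at level $\ell$ has two parts.

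1. To any prescribed accuracy, one family has labels $\{g^{(i)}x^a:a\in E_\ell,\ i\le d\}$ and the other has labels $\{x^{a+1}:a\in E_\ell\}$. The former is the backward family exactly when $\ell$ is even.
2. The families contain two *clocks*. The forward clock has value $x^\ell$ and is supported on the source and $C_1$. The backward clock has value $x^\ell v$ and is supported on $R_1$ and the sinks.

The source and the sinks satisfy this at level $0$, with $E_0=\{0\}$.

For the inductive step, write $\psi_B$ for the label of $B$. Let $B_*$ be the backward port whose label $\psi_*$ approximates $x^{1+\max E_\ell}$. For every $k$ and $B$, add to $C_k$ a head $h_{k,B}$ feeding $B$. For $k\ge2$, add to $C_k$ a tail $s_k$. Feed it from the forward clock, and also from $h_{k-1,B_*}$ with a large weight $Z$.

Simultaneously make the mirror-image additions. Let $p_*$ be the forward port whose label approximates $x^{1+\max E_\ell}$. Add to $R_k$ a tail $s_{k,p}$ fed by each forward port $p$. For $k\ge2$, add to $R_k$ a head feeding the backward clock, and also feeding $s_{k-1,p_*}$ with weight $Z$.

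Before time $\ell$, every new tail has $\bar f=0$ and every new head has $\bar b=0$. So Lemma 3 applies to all new trainable edges, including those between old and new vertices. It shows that no trainable weight at time $\ell+1$ depends on $Z$, and that
$$w(s_1,h_{1,B})=-\psi_B,\qquad w(s_k,h_{k,B})=-x^\ell\psi_B\quad(k\ge2).$$

A path from the source to $h_{k,B}$ uses at most $k-1$ of the new edges of weight $Z$. Exactly one path uses that many, namely
$$\text{source}\to s_1\to h_{1,B_*}\to s_2\to h_{2,B_*}\to\cdots\to s_k\to h_{k,B}.$$
Hence, at time $\ell+1$ and as $Z\to\infty$,
$$(-1)^kZ^{1-k}f(h_{k,B})\to\psi_B\,(x^\ell\psi_*)^{k-1}.$$
The same argument for paths from $s_{k,p}$ to the sinks gives
$$(-1)^kZ^{1-k}b(s_{k,p})\to xp\,(x^{\ell+1}p_*)^{k-1}v .$$

Take these rescaled vertices as the new ports. The case $k=1$, applied to the old clocks, gives the new clocks exactly. Put $e=\ell+1+\max E_\ell$. Every old label $\psi$ yields the labels $\psi x^{1+e(k-1)}$, for $1\le k\le n$, on the opposite side. We may therefore take
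$$E_{\ell+1}=\{a+1+e(k-1):a\in E_\ell,\ 1\le k\le n\}.$$
This set has $n^{\ell+1}$ elements because $e>\max E_\ell$. Any desired accuracy is reached by first making the level-$\ell$ circuit accurate enough and then taking $Z$ large. □

The last lemma bounds how much of an initialization can influence $q$ gradient steps.

**Lemma 6.** *Suppose all inputs lie in a fixed subspace $S$ of dimension $d_0\ge2$. Then $\theta^0,\dots,\theta^q$ are polynomials in the preceding inputs and in at most $d(D+d_0+1)^{2q}$ real numbers, determined by $\alpha$ and the initialization. The polynomials do not depend on the widths.*

*Proof.* Using the initial weights, put $P_{jk}=W_j\cdots W_{k+1}$ for $j>k$. Put $P_{jj}=I$, and $P_{jk}=P_{kj}^\top$ for $j<k$. Fix a basis of $S$. For each sequence $(k_1,\dots,k_r)\in\{0,\dots,D\}^r$ with $0\le r\le2q$, record the following *moments*.

- For even $r$, record the $d$ entries of $P_{Dk_1}P_{k_1k_2}\cdots P_{k_r0}$. When $r=0$, this means $P_{D0}$.
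- For odd $r$, record the scalar $P_{0k_1}\cdots P_{k_r0}$. Also record the $dd_0$ entries of the vectors $P_{Dk_1}\cdots P_{k_rD}\,\xi$, where $\xi$ runs over the basis.

Together with $\alpha$, the number of recorded quantities is
$$1+\sum_{r\text{ even}}d(D+1)^r+\sum_{r\text{ odd}}(dd_0+1)(D+1)^r\overset{①}{\le}d(D+1+d_0)^{2q},$$
where ① compares the coefficients of $(D+1)^r$ in the binomial expansion.

Let $f_j^t=W_j^t\cdots W_1^t$ and $u_j^t=(W_D^t\cdots W_{j+1}^t)^\top g_t$. By (1), we have $W_j^t=W_j-\alpha\sum_{s<t}u_j^s(f_{j-1}^s)^\top$. Expanding layer by layer gives
$$\begin{aligned}
f_j^t&=P_{j0}-\alpha\sum_{s<t}\sum_{k=1}^{j}\langle f_{k-1}^s,f_{k-1}^t\rangle\,P_{jk}u_k^s,\\
u_j^t&=P_{jD}\,g_t-\alpha\sum_{s<t}\sum_{k=j}^{D-1}\langle u_{k+1}^s,u_{k+1}^t\rangle\,P_{jk}f_k^s .
\end{aligned}\tag{3}$$

A *walk of order $r$* is a vector $P_{jk_1}\cdots P_{k_re}\,\xi$. Here either $e=0$ and $\xi=1$, or $e=D$ and $\xi$ is a basis vector of $S$. Call the walk *forward* if $r$ is even and $e=0$, or if $r$ is odd and $e=D$. Otherwise call it *backward*. Multiplication by $P_{j'j}$ raises the order by one and switches the kind.

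We claim that $f_j^t$ is a combination of forward walks of order at most $t$, and $u_j^t$ is a combination of backward walks of order at most $t$. We also claim that the coefficients are fixed polynomials in $\alpha$, the inputs and the moments.

Use (3) and induct on $t$, then upward on $j$ for $f$ and downward on $j$ for $u$. Only the inner products need checking. Each pairs two walks of the same kind, with orders $r\le s$ and $r'\le t$. Their product has $r+r'+1\le2q$ intermediate indices. Its two ends agree exactly when this number is odd. After transposing if necessary, it is therefore a fixed linear combination of moments.

Finally, the coordinates of a forward walk with $j=D$ and order at most $q$ are moments. Since $\theta^t=f_D^t$, the lemma follows. □

### B.2 Proof of Theorem 1

*Proof.* **Part (a).** Put $n=\lceil m^{1/(2q)}\rceil$, $x=g^{(1)}$ and $y=g^{(2)}$. Lemma 5 gives a circuit $\Gamma$ for the variable $x$, with level-$q$ forward ports $\tilde p$. It gives a second circuit for $y$, with level-$(q-1)$ forward ports $p$. We first compute with the limiting monomials.

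Let $A=\max E_{q-1}$, so that $p_*=y^A$ is one of the ports $p$. Take the basis $v_2=e_2$ and $v_j=e_2+e_j$ for $j\ne2$, and put $z_j=\langle v_j,g\rangle$. For each $j$, apply rule (R) to the second circuit $n'=\lceil n/(d-1)\rceil$ times with $v=v_j$. Start with $B'=0$, and afterwards let $B'$ be the port just produced from $p_*$. Successive differences give the level-$q$ backward ports
$$p\,z_j\,(z_jy^A)^k\,v_j,\qquad0\le k<n'.$$
Call the resulting circuit $\Gamma'$. The two circuits have at most $4n+dn'\le6n+d$ blocks, so Lemma 2 applies at the stated depth.

Independently for each $j$, the coefficient of $v_j$ in $F_M-\theta^\circ$ can be any linear combination of the polynomials
$$\tilde p\,p\,z_j(z_jy^A)^k.\tag{4}$$
Exactly one of $q$ and $q-1$ is odd. So exactly one of $\tilde p,p$ has the free factor $g^{(i)}$ of Lemma 5. Keep only the choices $i\ne2$, and order monomials lexicographically with $y$ largest. The leading monomial of (4) is
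$$g^{(i)}x^{a}y^{a'+1+k(A+1)},\qquad a\in E_q,\quad a'\in E_{q-1},$$
divided by $x$ if $q$ is odd and by $y$ if $q$ is even.

Since $0\le a'\le A$, the exponent of $y$ determines $(a',k)$. The remaining variables determine $(i,a)$. These leading monomials are thus distinct, so the span of (4) has dimension at least
$$(d-1)\,n^q\,n^{q-1}\,n'\ge n^{2q}\ge m.$$

For $m$ linearly independent polynomials, the determinant of their values at $\gamma_1,\dots,\gamma_m$ is a nonzero polynomial in these points. Hence, for almost every tuple, the affine map $M\mapsto(F_M(\gamma_i))_{i\le m}$ is onto $\mathbb R^{dm}$. Surjectivity is an open condition. It therefore also holds for actual circuits that are accurate enough at the $\gamma_i$. Fix such circuits and an affine right inverse $\omega\mapsto M(\omega)$.

Let $c=(c_1,\dots,c_m)$. Let $\Psi(\omega)=(\theta_1^q,\dots,\theta_m^q)$ be the result of adapting from $W(M(\omega),\kappa,\alpha)$. By Lemma 2, we can fix $\kappa$ so that, for all sufficiently small $\alpha$,
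$$\|\Psi(\omega)-\omega\|\le1\qquad\text{whenever }\|\omega-c\|\le1 .$$
The continuous map $\omega\mapsto c+\omega-\Psi(\omega)$ sends this ball into itself. Brouwer's theorem gives a fixed point, and there $\Psi(\omega)=c$.

**Part (b).** Apply Lemma 6 with $d_0=d$, and substitute $g_t=\nabla\mathcal L_i(\theta_i^t)$ successively. All reachable tuples then lie in the image of one locally Lipschitz map into $\mathbb R^{dm}$. Its domain has dimension at most $d(D+d+1)^{2q}<dm$, so the image is null. □

## C Proofs of The Results in Sec. A.3

### C.1 Proof of Theorem 2

*Proof.* **Addresses.** Draw $a_1,\dots,a_k$ independently and uniformly from the sphere of radius $\frac12$. Draw a uniformly rotated orthogonal basis $v_1,\dots,v_d$ of vectors of length $\frac12$. Let $\mathcal D$ be the set of these $k+d$ directions. Put
$$\beta=\Big\lceil\frac{\log_2(8m/\varepsilon)}{2q}\Big\rceil,\qquad n=2^\beta\le6(m/\varepsilon)^{1/(2q)},\qquad\tau=\frac{\varepsilon}{32(k+d)\sqrt d}.$$
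Let $\sigma(g)\in\mathbb F_2^k$ encode the signs of the $\langle a_j,g\rangle$. Draw a uniform linear map $H:\mathbb F_2^k\to\mathbb F_2^{2q\beta}$, and call $H\sigma(g)$ the *address* of $g$.

Fix a task with group $i$ and gradient $g$ at $\theta^\circ$, so that $\frac12\le\|g\|\le2$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Each of the following events has probability at most $\varepsilon/8$.

1. $\sigma(g)\ne\sigma(\gamma_i)$. Indeed, the angle between $g$ and $\gamma_i$ is at most $\pi\varepsilon/(8k)$.
2. $\sigma(\gamma_i)=\sigma(\gamma_{i'})$ for some $i'\ne i$. The probability is at most $me^{-k\Delta/\pi}$.
3. Some $\gamma_{i'}$ has a different sign pattern from $\gamma_i$ but the same address. The probability is at most $m2^{-2q\beta}$.
4. $|\langle a,g\rangle|<\tau$ for some $a\in\mathcal D$. Here we use that a coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $t\sqrt d$.

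By Fubini's theorem, we can fix $\mathcal D$ and $H$ so that a random task avoids all four events with probability at least $1-\varepsilon$. Call such tasks *good*.

Define $G(h)=c_i-\theta^\circ$ if $h$ is the address of exactly one $\gamma_i$, and $G(h)=0$ otherwise. Expand $G$ in characters, splitting each frequency $\omega$ into $2q$ pieces of $\beta$ bits. For good tasks,
$$c_{i(T)}-\theta^\circ=\sum_\omega\widehat G(\omega)\prod_{s=1}^{2q}\chi_{s,\omega_s}(g),\qquad\|\widehat G(\omega)\|\le1.\tag{5}$$
For each $s$ there are $n$ functions $\chi_{s,\omega_s}$. Each is a product of at most $k$ of the signs of the $\langle a_j,g\rangle$.

**Circuits.** Let $\zeta\in(0,\frac12)$ and $\nu=\lceil4\tau^{-2}\ln(1/\zeta)\rceil$. Define the polynomials
$$U(t)=1-(1-t^2)^\nu,\qquad S(t)=\frac{\int_0^t(1-y^2)^\nu\,dy}{\int_0^1(1-y^2)^\nu\,dy}.$$
For $\tau/2\le|t|\le1$, both $U(t)$ and $S(t)\operatorname{sign}(t)$ lie in $[1-\zeta,1]$. For $S$, this follows from $1-(t+y)^2\le(1-t^2)(1-y^2)$ for $t,y\ge0$.

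Say that a circuit *carries $\phi$ along $a$* if $\phi$ is a forward port or $\phi a$ is a backward port. In either case, call $\phi\langle a,g\rangle$ its label. Suppose all carried functions have level $\ell$ and lie on the same side. Lemma 4 provides two operations on the opposite side, at level $\ell+1$.

- One block carries a label along its own direction.
- Two blocks multiply one port already produced by each of any number of labels with a common direction. To do this, apply the rule once with that port and once with $0$, and subtract.

In particular, multiplying a port by a polynomial of degree $r$ in one label costs at most $2r$ blocks.

Fix $v\in\{v_1,\dots,v_d\}$. At each level we carry, along every $a\in\mathcal D$, a function $u_a$ that lies in $[1-\zeta,1]$ on good tasks. We also carry a main family of functions $\phi$ along $v$. At level $0$ all these functions equal $1$, and we may start on either side.

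Write $t_a=u_a\langle a,g\rangle$. On good tasks, $\tau/2\le|t_a|\le1$, and $t_a$ has the sign of $\langle a,g\rangle$. At the next level we carry $u_a'=U(t_a)$ along $a$, which is possible because $U(0)=0$.

Now fix one index $s$. For each of its $n$ functions $\chi=\prod_{a\in J}\operatorname{sign}\langle a,g\rangle$, first carry along $v$ the polynomial
$$\frac{U(t_v)^2}{t_v}\prod_{a\in J}S(t_a).$$
Then multiply it by all main labels $\phi\langle v,g\rangle$ at once. The new main family consists of the functions
$$\phi\,\frac{U(t_v)^2}{u_v}\prod_{a\in J}S(t_a).$$
On good tasks, each equals $\phi\chi$ times a factor in $[(1-\zeta)^{k+2},(1-\zeta)^{-1}]$. One level costs $O((d+nk)\nu)$ blocks.

Run this construction for $s=1,\dots,q$, choosing the starting side so that it ends with forward ports. For each $v_j$, run another copy for $s=q+1,\dots,2q$, ending with backward ports. Let $\Gamma$ be the first circuit, and let $\Gamma'$ consist of the other $d$ circuits side by side.

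**Error and depth.** Expand each $\widehat G(\omega)$ in the basis $v_j$, and use the coefficients as the matrix $M$ in Lemma 2. If $qk\zeta$ is small, then (5) gives, on good tasks,
$$\|F_M(g)-c_{i(T)}\|=O\big(\sqrt d\,n^{2q}qk\,\zeta\big).$$
Since $n^{2q}\le4^q\cdot8m/\varepsilon$, this is at most $\varepsilon/2$ for some $\zeta$ with $\ln(1/\zeta)=O(q+\ln(mdk/\varepsilon))$. Lemma 2 applies uniformly to the $L_s$-smooth losses. It adds at most $\varepsilon/2$ for a suitable $\kappa$ and all sufficiently small $\alpha$.

The depth is $O(dq(d+nk)\nu)$. Because $\ln(m/\varepsilon)=O(k)$, this is at most $n\cdot\mathrm{poly}(q,d,k,1/\varepsilon)$. □

### C.2 Proof of Theorem 3

*Proof.* Put $Q=(D+d_0+1)^{2q}$. The gradients are affine. By Lemma 6, the $md$ coordinates of $(\theta_i^q)_{i\le m}$ are therefore fixed polynomials in $dQ$ variables, after adding unused variables if necessary.

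We first bound their degrees. Let $\delta_t\ge1$ bound the degrees of $\theta^s$ and of the walk coefficients of $f_j^s$ and $u_j^s$, for all $s\le t$. We may take $\delta_0=1$. In (3), passing through one layer raises the degree by at most $2\delta_{t-1}+2$. Reading off $\theta^t$, and hence $g_t$, adds one more. So we may take
$$\delta_t=2D(2\delta_{t-1}+2)+1\le9D\,\delta_{t-1},$$
and the degrees are at most $(9D)^q$.

We use Warren's bound [12] in the form given in [13]. If $N\ge p$, then $N$ real polynomials of degree at most $\delta$ in $p$ variables realize at most $(8e\delta N/p)^p$ sign vectors in $\{-1,0,1\}^N$.

Choose all coordinates of $c_1,\dots,c_m$ independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, a fixed sign vector disagrees with their signs in fewer than $md/4$ places with probability at most $e^{-md/8}$. The probability that some realizable sign vector does so is at most
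$$\Big(8e(9D)^q\,\frac mQ\Big)^{dQ}e^{-md/8}\overset{①}{<}1,$$
where ① holds because $m/Q\ge Cq\ln(2D)$ with $C$ large.

Hence some choice of the $c_i$ has at least $md/4$ sign disagreements with every reachable tuple. Each disagreement contributes at least $1/d$ to $\sum_i\|\theta_i^q-c_i\|^2$, so this sum is at least $m/4$. □
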